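\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Input-to-state stability of second-order port-Hamiltonian systems beyond strictly passive controllers}
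\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A second-order port-Hamiltonian system on an interval is coupled to a nonlinear dynamic boundary controller with a monotone feedthrough that need not lie in a linear sector. We prove uniform input-to-state stability in the energy space with respect to persistent disturbances. We assume a frequency-domain observability condition on the plant, coercivity conditions on the potential and the damping, and a growth condition on the feedthrough that involves only a part of the boundary values. Suitable ports may saturate, in which case the disturbances must be continuous and stay below an explicit level. For an Euler--Bernoulli cantilever with one odd damper the growth condition is exact: stability holds for all Lipschitz coefficients if and only if the damper grows at least linearly (force control) or at most linearly (moment control).
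\end{abstract}

\section{Introduction}\label{sec:intro}

Port-Hamiltonian models organize a physical system around its energy balance. On an interval, power is exchanged with the environment through the two endpoints \cite{LZM}. This paper concerns the second-order equations
\begin{equation*}
\frac{\partial x}{\partial t}(\zeta,t)=\left(P_2\frac{\partial^2}{\partial\zeta^2}+P_1\frac{\partial}{\partial\zeta}+P_0\right)\HH(\zeta)x(\zeta,t),\qquad \zeta\in(0,1),
\end{equation*}
which include the Euler--Bernoulli beam and the Schr\"odinger equation.
\medskip

For linear feedback, Augner and Jacob \cite{AJ} proved exponential stability by resolvent estimates. Augner \cite{Aug} treated monotone nonlinear feedback and obtained exponential decay when the dissipated power dominates the squares of suitable boundary traces. Controllers with a nonlinear potential and nonlinear damping were studied for first-order plants in \cite{RZL}.
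\medskip

The effect of disturbances is measured by input-to-state stability (ISS) \cite{Sontag,MP}. For square integrable disturbances, Schmid and Zwart \cite{SZ} proved uniform ISS for first-order plants and a weak form of ISS for plants of any order. Elghazi, Jacob and Prieur \cite[Theorem 4.4]{EJP} recently obtained uniform ISS for second-order plants. Their theorem requires a linear positive definite feedthrough, a damping in a linear sector, and a smallness condition on $\HH'$, $P_0$ and $P_1$. It bounds the state by the $\mathrm L^2(0,t)$-norms of the disturbances. They propose controllers that are not strictly passive as a subject for further work.

Such controllers meet an obstacle, which is stressed in \cite{Marx}. Observability inequalities use the port variables in $\mathrm L^2$, whereas a saturating or rapidly growing damper controls one of them in little more than $\mathrm L^1$. For the string, saturation does destroy uniform decay \cite{CMM}. The general results known to us give asymptotic stability \cite{CP,Aug,HP}, or semi-uniform ISS for more regular initial states \cite{Marx}. For the undisturbed uniform beam with static nonlinear feedback, decay estimates under growth assumptions can be found in \cite{Yebari}.
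\medskip

We show that for second-order plants the obstacle concerns only the undifferentiated traces. For the traces of the first derivative, control in $\mathrm L^1$ is enough. This leads to Theorem \ref{thm:main}, which contains \cite[Theorem 4.4]{EJP} up to the values of the constants and improves it as follows.
\begin{enumerate}
\item The feedthrough is a continuous monotone map $\Sc$ with $\xi^\top\Sc(\xi)>0$ for $\xi\ne0$. It may be arbitrarily flat at the origin. At infinity its dissipation has to dominate the square of one specified part of the port variables. Depending on the port, this permits saturation or arbitrarily fast growth. The internal damping need not lie in a sector either.
\item The disturbances may be persistent, since they enter through their size on time intervals of length one. If the dissipation is superlinear in the port variables, all bounded disturbances are allowed. Otherwise, as under saturation, we allow continuous disturbances below an explicit level.
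\item For Lipschitz $\HH$, the hypothesis on the plant follows from the trace inequality of \cite{EJP} alone, without any smallness condition.
\end{enumerate}
For the cantilever beam with one odd damper, or with two power-law dampers, Theorem \ref{thm:beam} shows that the growth condition is necessary and sufficient for ISS to hold for all Lipschitz coefficients. In particular, a saturated moment gives uniform decay in the energy space. A saturated force fails to do so for constant stiffness and a generic $C^1$ mass density.
\medskip

Section \ref{sec:problem} describes the plant and the controller, and Section \ref{sec:wp} constructs the solutions. The main theorem is proved in Section \ref{sec:iss}. Section \ref{sec:beam} treats the beam, and Section \ref{sec:concl} lists what remains open.

\medskip
\noindent\textbf{Notation.} We use the standard classes $\K_\infty$ and $\mathcal{KL}$ of comparison functions \cite{MP}. Every nondecreasing function $[0,\infty)\to[0,\infty)$ with limit $0$ at $0$ has a majorant in $\K_\infty$. A dot denotes $\partial/\partial t$ and a prime $\partial/\partial\zeta$. The positive constants $c$ and $C$ may change from line to line. Spaces are complexified in frequency-domain statements.

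\section{Problem formulation}\label{sec:problem}

Let $P_0,P_1,P_2\in\R^{n\times n}$, where $P_2$ is skew-symmetric and invertible, $P_1$ is symmetric and $P_0+P_0^\top\le0$. Let $\HH\in\mathrm L^\infty((0,1);\R^{n\times n})$ be symmetric and uniformly positive definite. The state space is $X=\mathrm L^2((0,1);\R^n)$ with $\|x\|^2=\int_0^1x^\top\HH x\,d\zeta$. We always write $w=\HH x$ and $\tau(w)=(w(1),w'(1),w(0),w'(0))$. The plant is
\begin{equation}\label{eq:plant}
\dot x=\A x,\qquad u=\BB x,\qquad y=\CC x,
\end{equation}
where
\begin{gather*}
\A x=P_2w''+P_1w'+P_0w,\qquad \BB x=W_{B,1}\tau(w),\qquad \CC x=W_C\tau(w),\\
D(\A)=\{x\in X: w\in\mathrm H^2((0,1);\R^n),\ W_{B,2}\tau(w)=0\}.
\end{gather*}
Here $0<m\le 2n$, and the rows of $W_{B,1},W_C\in\R^{m\times4n}$ and $W_{B,2}\in\R^{(2n-m)\times4n}$, taken together, are linearly independent. Hence the port map
\[
\Gamma:D(\A)\to\R^{2m},\qquad \Gamma x=(\BB x,\CC x),
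\]
is onto. The plant is assumed to be impedance passive:
\begin{equation}\label{eq:passive}
\langle x,\A x\rangle\le(\BB x)^\top\CC x,\qquad x\in D(\A).
\end{equation}

\begin{remark}
By \eqref{eq:passive}, the restriction of $\A$ to $\ker\BB$ generates a contraction semigroup; see \cite[Theorem 4.1]{LZM} and \cite[Theorem 2.3]{AJ}. The operator $\A$ is closed and its graph norm is equivalent to $\|w\|_{\mathrm H^2}$ \cite[Lemma 2.1]{AJ}. The usual interpolation inequalities on an interval therefore give
\begin{equation}\label{eq:interp}
\mu^{-1}\|w'\|_{\mathrm L^2}+\mu^{-1/2}\|w\|_\infty+\mu^{-3/2}\|w'\|_\infty\le C\left(\|x\|+\mu^{-2}\|\A x\|\right),\qquad \mu\ge1,\ x\in D(\A).
\end{equation}
\end{remark}

The controller has state $v=(v_1,v_2)\in\R^{2n_c}$. With the abbreviation $p=Kv_2$ it reads
\begin{equation}\label{eq:controller}
\dot v_1=p,\qquad \dot v_2=-\nabla\PP(v_1)-\RR(p)+B_cu_c,\qquad y_c=B_c^\top p+\Sc(u_c),
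\end{equation}
where $K$ is symmetric positive definite and $B_c\in\R^{n_c\times m}$. Its energy is $E_c(v)=\PP(v_1)+\frac12v_2^\top Kv_2$. The following conditions are in force throughout.
\begin{enumerate}
\item The potential $\PP$ is positive definite and radially unbounded, and $\nabla\PP$ is locally Lipschitz.
\item The damping $\RR$ is locally Lipschitz, $\RR(0)=0$, $p^\top\RR(p)>0$ for $p\ne0$, and
\begin{equation}\label{eq:R}
|p|+|\RR(p)|\le C\left(1+p^\top\RR(p)\right).
\end{equation}
\item The feedthrough $\Sc:\R^m\to\R^m$ is continuous, $\Sc(0)=0$, $\xi^\top\Sc(\xi)>0$ for $\xi\neq0$, and $\Sc$ is monotone, that is, $(\xi-\eta)^\top(\Sc(\xi)-\Sc(\eta))\ge0$ for all $\xi,\eta$.
\end{enumerate}
In \cite{EJP,SZ} the map $\Sc$ is a positive definite matrix.

The analogue of \eqref{eq:R} for $\Sc$ follows from monotonicity. Indeed, comparison of $\xi$ with $\xi/|\xi|$ gives $\xi^\top\Sc(\xi)\ge c|\xi|$ for $|\xi|\ge1$. Comparison with a unit vector $\eta$ gives $\eta^\top\Sc(\xi)\le\xi^\top\Sc(\xi)+|\Sc(\eta)|(1+|\xi|)$. Thus
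\begin{equation}\label{eq:S}
|\xi|+|\Sc(\xi)|\le C\left(1+\xi^\top\Sc(\xi)\right).
\end{equation}
For the same reason, \eqref{eq:R} is automatic if $\RR$ is monotone.

\subsection{The closed-loop system}

The closed-loop system consists of \eqref{eq:plant}, \eqref{eq:controller} and
\begin{equation}\label{eq:loop}
u_c=y+d_c,\qquad u=-y_c+d.
\end{equation}
We collect the disturbances in $e=(d,d_c)$. The state $\tilde x=(x,v)$ lies in $\tilde X=X\times\R^{2n_c}$, with $\|\tilde x\|^2=\|x\|^2+|v_1|^2+v_2^\top Kv_2$. The total energy $\tilde E(\tilde x)=\frac12\|x\|^2+E_c(v)$ satisfies
\begin{equation}\label{eq:equiv}
\underline\phi(\|\tilde x\|)\le\tilde E(\tilde x)\le\overline\phi(\|\tilde x\|)
\end{equation}
for some $\underline\phi,\overline\phi\in\K_\infty$. Along a solution we write $\tilde E(t)$ for $\tilde E(\tilde x(t))$.

The way in which disturbances are measured depends on the controller. As functions of $\xi=u_c$ and $p$, the dissipated power and the port variables $(u_c,y_c)$ are
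\[
\D(\xi,p)=\xi^\top\Sc(\xi)+p^\top\RR(p),\qquad z(\xi,p)=\left(\xi,\ B_c^\top p+\Sc(\xi)\right).
\]
Fix any $\theta\in(0,1)$ and set
\begin{equation}\label{eq:psi}
r_*=\sup\Big\{r\ge0:\sup_{\xi,p}\,(r|z|-\D)<\infty\Big\},\qquad \psi(r)=r^2+\sup_{\xi,p}\,(r|z|-\theta\D).
\end{equation}
By \eqref{eq:R} and \eqref{eq:S} we have $r_*\in(0,\infty]$. The function $\psi$ is convex and nondecreasing, $\psi(0)=0$ and $\psi(r)\ge r^2$. It is finite and continuous on $[0,\theta r_*)$, and infinite beyond $\theta r_*$. The class $\UU$ of admissible disturbances is defined as follows.
\begin{itemize}
\item If $r_*=\infty$, it consists of the measurable $e$ such that $\psi(\lambda|e|)\in\mathrm L^1_{\mathrm{loc}}([0,\infty))$ for all $\lambda>0$. It contains $\mathrm L^\infty_{\mathrm{loc}}$.
\item If $r_*<\infty$, it consists of the continuous $e$ such that $|e(t)|<\theta r_*$ for all $t$.
\end{itemize}

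\begin{remark}\label{rem:psi}
We have $r_*=\infty$ if $\D/|z|\to\infty$ as $|z|\to\infty$, for example if $\Sc(\xi)=|\xi|^{a-1}\xi$ and $\RR(p)=|p|^{b-1}p$ with $a>0$, $b\ge1$. If $\RR$ is linear and $\Sc$ is the scalar saturation at level $s_0$, then $r_*=s_0$. If the sector condition
\begin{equation}\label{eq:sector}
|\xi|^2+|\Sc(\xi)|^2+|p|^2+|\RR(p)|^2\le C\D(\xi,p)
\end{equation}
holds for all $(\xi,p)$, then $r^2\le\psi(r)\le Cr^2$ and $\UU=\mathrm L^2_{\mathrm{loc}}$.
\end{remark}

\section{Well-posedness of the closed-loop system}\label{sec:wp}

The boundary condition is now nonlinear, so we use m-dissipative operators in place of semilinear theory. We write $e_k\to_\psi e$ on $[0,T]$ if $\int_0^T\psi(\lambda|e_k-e|)\,dt\to0$ for every $\lambda>0$. This is convergence in $\mathrm L^2$ under \eqref{eq:sector}, and in $\mathrm L^\infty$ if $r_*<\infty$.

\begin{defn}
A \emph{strong solution} on $[0,T]$, for a bounded measurable disturbance, is a Lipschitz function $\tilde x:[0,T]\to\tilde X$ such that $x(t)\in D(\A)$ and \eqref{eq:plant}, \eqref{eq:controller}, \eqref{eq:loop} hold for almost every $t$. A function $\tilde x\in C([0,\infty);\tilde X)$ is a \emph{generalized solution} for $e\in\UU$ if, on every $[0,T]$, it is the uniform limit of strong solutions with disturbances $e_k\to_\psi e$.
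\end{defn}

Under the hypotheses of \cite[Theorem 4.4]{EJP}, the generalized solutions of that paper are generalized solutions in this sense. The next lemma follows the argument of \cite[Theorem 4.3]{Aug}.

\begin{lemma}\label{lem:mdiss}
The nonlinear operator
\[
\tilde A(x,v)=(\A x,\,0,\,B_c\CC x),\qquad D(\tilde A)=\{(x,v)\in D(\A)\times\R^{2n_c}:\BB x+B_c^\top Kv_2+\Sc(\CC x)=0\},
\]
is m-dissipative and densely defined in $\tilde X$.
\end{lemma}

\begin{proof}
Let $\delta$ denote the difference of a quantity at two points of $D(\tilde A)$. By \eqref{eq:passive},
\[
\langle\delta\tilde x,\delta(\tilde A\tilde x)\rangle\le(\delta u+B_c^\top\delta p)^\top\delta y=-(\delta\Sc(y))^\top\delta y\le0.
\]
Let $(f,g_1,g_2)\in\tilde X$. For $u\in\R^m$, the problem $x-\A x=f$, $\BB x=u$ has a unique solution $x=x_f+Zu$, with output $y=y_f+Hu$, where $Z$ and $H$ are linear. By \eqref{eq:passive}, $u^\top Hu\ge\|Zu\|^2>0$ for $u\ne0$. The equation $\tilde x-\tilde A\tilde x=(f,g_1,g_2)$ thus reduces to
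\[
H^{-1}(y-y_f)+B_c^\top K(g_2+B_cy)+\Sc(y)=0.
\]
The left-hand side is continuous and strongly monotone in $y\in\R^m$, so it has a zero. Finally, given $v$, choose $x$ with $\Gamma x=(-B_c^\top Kv_2,0)$. Adding the elements of $\HH^{-1}C_c^\infty((0,1);\R^n)$ to $x$ proves density.
\end{proof}

\begin{prop}\label{prop:wp}
Every strong solution satisfies
\begin{equation}\label{eq:energy}
\dot{\tilde E}\le-(1-\theta)\D(u_c,p)+\psi(|e|)\qquad\text{almost everywhere.}
\end{equation}
For all $\tilde x_0\in\tilde X$ and $e\in\UU$ there is a unique generalized solution with $\tilde x(0)=\tilde x_0$. Moreover, if $e_k\to_\psi e\in\UU$ on $[0,T]$, then
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\int_I\psi(|e_k|)\,dt\le\int_I\psi(|e|)\,dt\qquad\text{for every interval }I\subset[0,T].
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:passive}, \eqref{eq:controller} and \eqref{eq:loop},
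\[
\dot{\tilde E}\le u^\top y+u_c^\top y_c-\D=d^\top u_c+d_c^\top y_c-d^\top d_c-\D\le|e||z|+|e|^2-\D,
\]
and \eqref{eq:energy} follows from \eqref{eq:psi}.

If $r_*<\infty$, then \eqref{eq:limsup} follows from the continuity of $\psi$. If $r_*=\infty$, convexity gives
\[
\psi(|e_k|)\le\lambda^{-1}\psi(\lambda|e|)+\psi\big(\tfrac{\lambda}{\lambda-1}|e_k-e|\big),\qquad\lambda>1,
\]
and we let first $k\to\infty$ and then $\lambda\downarrow1$. For each $e\in\UU$ there are $e_k\in C^2([0,T];\R^{2m})$ with $e_k\to_\psi e$. For $r_*<\infty$ this is uniform approximation. For $r_*=\infty$ we truncate and then mollify, using dominated convergence in both steps.

Next let $e\in C^2$ with $\int_0^T\psi(|e|)\,dt<\infty$. As in \cite{Fattorini}, choose a linear map $R:\R^{2m}\to D(\A)$ with $\Gamma Re=(d,-d_c)$. In the variable $\hat x=(x-Re,v)$ the closed loop becomes
\[
\dot{\hat x}=\tilde A\hat x+\tilde f(v)+(\A Re-R\dot e,\,0,\,0),\qquad \tilde f(v)=\left(0,\,Kv_2,\,-\nabla\PP(v_1)-\RR(Kv_2)\right).
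\]
Modify $\tilde f$ outside a ball so that it has a global Lipschitz constant $L$. Then $\tilde A+\tilde f-LI$ is m-dissipative. Since the forcing is absolutely continuous, Kato's theorem gives a Lipschitz solution for every $\hat x(0)\in D(\tilde A)$ \cite[Lemma IV.2.1 and Theorem IV.4.1]{Showalter}. Estimate \eqref{eq:energy} holds as long as $v$ stays in the ball. Hence $v$ never leaves it if the ball is large enough. So strong solutions exist for a dense set of initial states.

Finally, take any sequence of strong solutions with $\tilde x_k(0)\to\tilde x_0$ and $e_k\to_\psi e\in\UU$. By \eqref{eq:energy} and \eqref{eq:limsup}, the states and the integrals $\int_0^T\D_k\,dt$ are bounded for large $k$. Let $\delta$ denote the difference between the $k$-th and the $l$-th solution. Passivity, the monotonicity of $\Sc$ and \eqref{eq:psi} give, for every $\lambda\ge1$,
\begin{align*}
\frac12\frac{d}{dt}\|\delta\tilde x\|^2&\le C\|\delta\tilde x\|^2+|\delta e|\,(|z_k|+|z_l|)+|\delta e|^2\\
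&\le C\|\delta\tilde x\|^2+\lambda^{-1}\big(\D_k+\D_l+2\psi(\lambda|\delta e|)\big).
\end{align*}
By Gr\"onwall's inequality, $\limsup_{k,l\to\infty}\max_{[0,T]}\|\delta\tilde x\|^2\le C/\lambda$. Thus every such sequence converges uniformly. This proves existence, and interlacing two sequences proves uniqueness.
\end{proof}

\section{Input-to-state stability}\label{sec:iss}

Our hypothesis on the plant is a Hautus-type inequality in which only a part $G\Gamma x$ of the port variables keeps its full weight at high frequencies. The growth of $\Sc$ will be restricted only through this part.

\begin{assumption}\label{ass:plant}
There are a real matrix $G$ with $2m$ columns and a constant $C$ such that
\begin{equation}\label{eq:hautus}
\|x\|\le C\left(\|(i\omega-\A)x\|+|G\Gamma x|+\frac{|\Gamma x|}{(1+|\omega|)^{1/2}}\right),\qquad\omega\in\R,\ x\in D(\A).
\end{equation}
\end{assumption}

The next proposition verifies \eqref{eq:hautus} from the boundary conditions. The multipliers in the last step of its proof are those of \cite[Proposition 2.14]{AJ}.

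\begin{prop}\label{prop:hautus}
Let $\HH$ be Lipschitz, and let $L_0,L_1$ be real matrices with $n$ columns. Suppose that
\begin{enumerate}[(a)]
\item $|L_0w(0)|+|L_1w'(0)|\le C|\Gamma x|$ for all $x\in D(\A)$;
\item one of $L_0,L_1$ is injective, and $a^\top P_2b=0$ for all $a,b$ in the kernel of the other;
\item $\A x=i\omega x$ with $\omega\in\R$ and $\Gamma x=0$ implies $x=0$.
\end{enumerate}
Then Assumption \ref{ass:plant} holds for the matrix $G$ defined by $G\Gamma x=L_0w(0)$. If both $L_0$ and $L_1$ are injective, then (c) follows from (a).
\end{prop}

\begin{proof}
The matrix $G$ is well defined by (a). The last claim is uniqueness for the initial value problem at $\zeta=0$. If \eqref{eq:hautus} fails, there is a sequence of pairs $(x,\omega)$, whose index we omit, with
\[
\|x\|=1,\qquad f:=(i\omega-\A)x\to0,\qquad L_0w(0)\to0,\qquad |\Gamma x|=o\big((1+|\omega|)^{1/2}\big).
\]
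If $\omega$ is bounded along a subsequence, then $w$ has a subsequence that converges weakly in $\mathrm H^2$ and strongly in $C^1$. Its limit contradicts (c). After complex conjugation we may therefore assume that $\omega=\mu^2$ with $\mu\to\infty$. By \eqref{eq:interp},
\[
\|w'\|_{\mathrm L^2}=O(\mu),\qquad\|w\|_\infty=O(\mu^{1/2}),\qquad\|w'\|_\infty=O(\mu^{3/2}).
\]
With the Hermitian matrix $J=-iP_2$ we have
\begin{equation}\label{eq:ode}
Jw''=\mu^2\HH^{-1}w+iP_1w'+g,\qquad g=i(f+P_0w),\qquad\|g\|_{\mathrm L^2}=O(1).
\end{equation}

\emph{Step 1: $Y_0:=w(0)$ and $Y_1:=\mu^{-1}w'(0)$ tend to zero.} Choose a basis $(a_j)$ of $\mathbb C^n$, orthonormal with respect to $\HH(0)^{-1}$, such that $Ja_j=\sigma_j\HH(0)^{-1}a_j$ with $\sigma_j\in\R\setminus\{0\}$. For $\sigma_j>0$ let $\kappa_j=\sigma_j^{-1/2}$ and $\phi(\zeta)=\exp(-\kappa_j\mu\zeta)a_j$. Then $J\phi''=\mu^2\HH(0)^{-1}\phi$. Since $\|\phi\|_{\mathrm L^2}=O(\mu^{-1/2})$ and $\|\zeta\phi\|_{\mathrm L^2}=O(\mu^{-3/2})$,
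\[
\big[\phi^*Jw'-(\phi')^*Jw\big]_0^1=\int_0^1\phi^*\left(\mu^2(\HH^{-1}-\HH(0)^{-1})w+iP_1w'+g\right)d\zeta=O(\mu^{1/2}).
\]
The contribution of $\zeta=1$ is exponentially small. Dividing by $\mu$ and using (a), we find
\begin{equation}\label{eq:lop}
a_j^*J(Y_1+\kappa_jY_0)\to0\quad(\sigma_j>0),\qquad L_0Y_0\to0,\qquad L_1Y_1\to0.
\end{equation}
It suffices to show that the linear map of $(Y_0,Y_1)$ in \eqref{eq:lop} is injective. On its kernel, one of $Y_0,Y_1$ vanishes by (b), and the other one, $Y$, satisfies $Y^*JY=0$. Also $a_j^*JY=0$ whenever $\sigma_j>0$. So $Y$ lies in the span of the $a_j$ with $\sigma_j<0$, where $J$ is negative definite. Hence $Y=0$.

\emph{Step 2: $V:=\mu^{-2}\Re(w^*Jw')$ tends to zero at both endpoints.} For a real element $x_1$ of $D(\A)$ and $w_1=\HH x_1$, inequality \eqref{eq:passive} reads
\[
\left[w_1^\top P_2w_1'+\tfrac12w_1^\top P_1w_1\right]_0^1+\int_0^1w_1^\top P_0w_1\,d\zeta\le(\BB x_1)^\top\CC x_1.
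\]
Cutting $w_1$ off near the endpoints shows that this remains true without the integral. Now replace $x_1$ by $x_1+sx_2$, $s\in\R$, where $w_2(0)=w_2(1)=0$ and $\Gamma x_2=0$. The only change is the term $s[w_1^\top P_2w_2']_0^1$, which must therefore vanish. Consequently, the bilinear form $[w_1^\top P_2w_2']_0^1$ on $D(\A)\times D(\A)$ depends only on $(w_1(0),w_1(1))$ and on $(w_2(0),w_2(1),\Gamma x_2)$. For our sequence this gives
\[
|V(1)-V(0)|\le C\mu^{-2}\|w\|_\infty\left(\|w\|_\infty+|\Gamma x|\right)=O(\mu^{-1/2}),
\]
and $V(0)\to0$ by Step 1.

\emph{Step 3.} Put $h=w^*\HH^{-1}w$ and $F=h-\mu^{-2}(w')^*Jw'$. Then $\int_0^1h\,d\zeta=1$, $F(0)\to0$ and $\|V\|_{\mathrm L^1}\to0$. By \eqref{eq:ode} and the symmetry of $P_1$,
\[
F'=w^*(\HH^{-1})'w-2\mu^{-2}\Re\big((w')^*g\big),\qquad F+V'=2h+\mu^{-2}\Re\big(w^*(iP_1w'+g)\big).
\]
In both identities the last term tends to zero in $\mathrm L^1$. Choose $\lambda\ge1$ with $(\HH^{-1})'\le\lambda\HH^{-1}$, and let $\eta(\zeta)=\exp(\lambda(1-\zeta))-1$. Integration by parts and Step 2 yield
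\[
-2\int_0^1\eta'h=\eta(0)F(0)+\int_0^1\eta F'-[\eta'V]_0^1+\int_0^1\eta''V+o(1)\le\lambda\int_0^1\eta h+o(1).
\]
Since $-2\eta'-\lambda\eta\ge1$, this contradicts $\int_0^1h=1$.
\end{proof}

\begin{remark}\label{rem:plant}
\begin{enumerate}
\item The trace inequality $\kappa(|w(0)|^2+|w'(0)|^2+|w(1)|^2)\le|\Gamma x|^2$ of \cite[Assumption 4.1]{EJP} gives (a)--(c) with $L_0=L_1=I$. The smallness condition in that assumption is not needed.
\item The term $w(1)$ is not needed either. This is at variance with \cite[Example 2.18]{AJ}, where the resolvent of $Ax=ix''$, $x'(0)=-ikx(0)$, $x'(1)=\alpha x(1)$, is said to be unbounded at $i\omega$ as $\omega\to+\infty$. That claim cannot hold, because
\[
\Im\int_0^1\bar x\,(i\omega-A)x\,d\zeta=\omega\|x\|^2+\|x'\|^2-\alpha|x(1)|^2\ge(\omega-C)\|x\|^2.
\]
\end{enumerate}
\end{remark}

On the controller we impose two further conditions.

\begin{assumption}\label{ass:contr}
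\begin{enumerate}
\item\label{it:growth} For the matrix $G$ of Assumption \ref{ass:plant},
\[
\left|G\begin{pmatrix}-\Sc(\xi)\\ \xi\end{pmatrix}\right|^2\le C\left(1+\xi^\top\Sc(\xi)\right),\qquad\xi\in\R^m.
\]
\item\label{it:pot} We have $\nabla\PP(v_1)\ne0$ for $v_1\ne0$, and
\[
\frac{v_1^\top\nabla\PP(v_1)}{|v_1|+\sqrt{\PP(v_1)}}\to\infty\qquad\text{as }|v_1|\to\infty.
\]
\end{enumerate}
\end{assumption}

If $G(u,y)$ depends on $u$ alone, the first condition holds for every bounded $\Sc$. If it depends on $y$ alone, it holds whenever $\xi^\top\Sc(\xi)\ge c|\xi|^2$ for large $|\xi|$, with no upper bound on $\Sc$. The second condition follows from
\begin{equation}\label{eq:quad}
v_1^\top\nabla\PP(v_1)\ge c\left(|v_1|^2+\PP(v_1)\right),\qquad v_1\in\R^{n_c}.
\end{equation}

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:problem}, let Assumptions \ref{ass:plant} and \ref{ass:contr} hold. Then there are $T_0>0$, $\alpha,\gamma\in\K_\infty$ and $\beta\in\mathcal{KL}$ such that, for all $\tilde x_0\in\tilde X$, $e\in\UU$ and $t\ge0$, the generalized solution satisfies
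\begin{equation}\label{eq:step}
\tilde E(t+T_0)\le\tilde E(t)-\alpha(\tilde E(t))+2\int_t^{t+T_0}\psi(|e(s)|)\,ds
\end{equation}
and
\begin{equation}\label{eq:iss}
\|\tilde x(t)\|\le\beta(\|\tilde x_0\|,t)+\gamma\left(\sup_{0\le r\le t}\int_r^{\min\{r+1,t\}}\psi(|e(s)|)\,ds\right).
\end{equation}
The argument of $\gamma$ is at most $\psi(\|e\|_{\mathrm L^\infty(0,t)})$, and also at most $\int_0^t\psi(|e|)\,ds$.

If in addition \eqref{eq:quad} holds, we have the following rates.
\begin{enumerate}[(i)]
\item If \eqref{eq:sector} holds near the origin, then $\alpha$ can be chosen with $\alpha(a)\ge c\min\{a,\sqrt a\}$.
\item If \eqref{eq:sector} holds everywhere, then there are $C,\nu>0$ such that, for all $e\in\mathrm L^2_{\mathrm{loc}}$,
\begin{equation}\label{eq:exp}
\tilde E(t)\le C\exp(-\nu t)\,\tilde E(0)+C\int_0^t\exp(-\nu(t-s))\left(|d(s)|^2+|d_c(s)|^2\right)ds.
\end{equation}
\end{enumerate}
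\end{thm}

The proof rests on one lemma for the plant and one for the controller. In both we take $T\ge3$ and use the cut-off function $\varphi(t)=\max\{0,\min\{t,1,T-t\}\}$. The first lemma starts with the Fourier argument of Burq and Zworski \cite{BZ}. Its main point is that the full port vector appears only in $\mathrm L^1$.

\begin{lemma}\label{lem:plant}
Under Assumption \ref{ass:plant} there is a constant $C_0$, independent of $T\ge3$, with the following property. If $x:[0,T]\to X$ is Lipschitz, $\dot x=\A x$ almost everywhere and $M=\max_{[0,T]}\|x\|$, then
\[
\int_1^{T-1}\|x\|^2dt\le C_0\left(M^2+\|G\Gamma x\|_{\mathrm L^2(0,T)}^2+\|\Gamma x\|_{\mathrm L^1(0,T)}^2\right).
\]
\end{lemma}

\begin{proof}
Extended by zero, $\varphi x$ is a compactly supported element of $\mathrm L^\infty(\R;D(\A))$. Its Fourier transform in time satisfies $(i\omega-\A)\widehat{\varphi x}=\widehat{\dot\varphi x}$. Put $b=\varphi\,\Gamma x$. Since $\int\|\dot\varphi x\|^2dt\le2M^2$, inequality \eqref{eq:hautus} and Plancherel's theorem give
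\begin{equation}\label{eq:planch}
\int_\R\|\varphi x\|^2dt\le C\left(M^2+\|G\Gamma x\|^2_{\mathrm L^2(0,T)}+\int_\R\frac{|\hat b(\omega)|^2}{1+|\omega|}\,d\omega\right).
\end{equation}
The last integral cannot be bounded by $\|b\|_{\mathrm L^1}^2$ for arbitrary $b$, so we use the equation once more. For $0<h\le1$ let
\[
x_h(t)=\int_t^{t+h}\varphi x\,ds,\qquad b_h(t)=\Gamma x_h(t)=\int_t^{t+h}b\,ds.
\]
Then $\|x_h(t)\|\le hM$, and $\A x_h(t)=[\varphi x]_t^{t+h}-\int_t^{t+h}\dot\varphi x\,ds$ has norm at most $3M$. Applying \eqref{eq:interp} with $\mu=h^{-1/2}$, we obtain $|b_h(t)|\le Ch^{1/4}M$. On the other hand, $\|b_h\|_{\mathrm L^1}\le h\|b\|_{\mathrm L^1}$. Hence
\[
\|b_h\|_{\mathrm L^2}^2\le Ch^{5/4}M\|b\|_{\mathrm L^1}.
\]
Moreover $|\hat b_h(\omega)|=|2\sin(\omega h/2)/\omega|\,|\hat b(\omega)|\ge ch|\hat b(\omega)|$ for $h\le(1+|\omega|)^{-1}$. It follows that
\[
\int_\R\frac{|\hat b(\omega)|^2}{1+|\omega|}\,d\omega\le C\int_0^1\frac{\|b_h\|_{\mathrm L^2}^2}{h^2}\,dh\le CM\|b\|_{\mathrm L^1}\int_0^1h^{-3/4}dh\le C\left(M^2+\|b\|_{\mathrm L^1}^2\right).
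\]
We insert this in \eqref{eq:planch}. None of the constants depends on $T$.
\end{proof}

\begin{lemma}\label{lem:contr}
Let Assumption \ref{ass:contr}(\ref{it:pot}) hold and fix $T\ge3$. There is $\chi_c\in\K_\infty$ such that every solution of \eqref{eq:controller} with $u_c\in\mathrm L^1(0,T)$ satisfies
\[
\max_{[0,T]}E_c(v)\le\chi_c(\sigma),\qquad\sigma:=\int_0^T\left(|u_c|+|p|+|\RR(p)|\right)dt.
\]
Under \eqref{eq:quad} one can take $\chi_c(\sigma)=C\sigma^2$.
\end{lemma}

\begin{proof}
Let $f=B_cu_c-\RR(p)$, so that $\|f\|_{\mathrm L^1}\le C\sigma$. Define
\[
\mathcal V(v_1)=|v_1|+\sqrt{\PP(v_1)},\qquad I=\int_0^T\varphi\,\mathcal V(v_1)\,dt,\qquad\Lambda=\max_{[0,T]}\big(|v_1|+\sqrt{E_c}\big).
\]
Since $\dot v_1=p$ and $|\dot E_c|=|p^\top f|\le C\sqrt{E_c}\,|f|$, the function $|v_1|+\sqrt{E_c}$ varies by at most $C\sigma$ on $[0,T]$. It is also bounded by $\mathcal V(v_1)+C|p|$. Integration against $\varphi$ gives $\Lambda\le I+C\sigma$. It therefore suffices to estimate $I$.

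Testing $\dot v_2+\nabla\PP(v_1)=f$ with $\varphi v_1$, we obtain
\begin{equation}\label{eq:virial}
\int_0^T\varphi\,v_1^\top\nabla\PP(v_1)\,dt=\int_0^T\left(\varphi\,p^\top v_2+\varphi\,v_1^\top f+\dot\varphi\,v_1^\top v_2\right)dt\le C\sigma\Lambda\le C_1\sigma(I+\sigma).
\end{equation}
For each $L>0$ there is $C_L$ with $v_1^\top\nabla\PP(v_1)\ge L\mathcal V(v_1)-C_L$. If $\sigma\le\sigma_0$, the choice $L=C_1\sigma_0+1$ gives $I\le C_LT+C_1\sigma_0^2$. Thus $\Lambda$ is bounded when $\sigma$ is bounded.

Now take a sequence of solutions with $\sigma\to0$. The functions $v_1$ are bounded and their variation tends to zero, so every subsequence has a further subsequence that converges uniformly to a constant $\bar v$. Since
\[
\int_0^T\varphi\nabla\PP(v_1)\,dt=\int_0^T(\varphi f+\dot\varphi v_2)\,dt\to0,
\]
we have $\nabla\PP(\bar v)=0$, that is, $\bar v=0$. Hence $I\to0$ and $\Lambda\to0$. This proves the existence of $\chi_c$. Under \eqref{eq:quad}, the left-hand side of \eqref{eq:virial} is at least $cI^2$ by the Cauchy--Schwarz inequality, so $I\le C\sigma$.
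\end{proof}

We now combine the two lemmas. The passage from a nonlinear observability estimate to a recursion for the energy is in the spirit of Lasiecka and Tataru \cite{LT}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T=T_0=3+2C_0$. Consider first a strong solution on $[0,T]$, and write
\[
a_0=\tilde E(0),\qquad a_1=\tilde E(T),\qquad Q=\int_0^T\D(u_c,p)\,dt,\qquad\Psi=\int_0^T\psi(|e|)\,dt.
\]
We may assume $\Psi<\infty$. By \eqref{eq:energy},
\begin{equation}\label{eq:three}
a_1-\Psi\le\tilde E(t)\le a_0+\Psi\quad(0\le t\le T),\qquad(1-\theta)Q\le a_0-a_1+\Psi.
\end{equation}

\emph{Step 1: bounds on the port variables.} The function
\[
\mathcal N(\xi,p)=|\xi|+|\Sc(\xi)|+|p|+|\RR(p)|+|G(-\Sc(\xi),\xi)|^2
\]
is continuous and vanishes at the origin. By \eqref{eq:R}, \eqref{eq:S} and Assumption \ref{ass:contr}(\ref{it:growth}), $\mathcal N\le C(1+\D)$. In particular $\D$ is radially unbounded, and so it is bounded away from zero outside each neighbourhood of the origin. Thus for every $\varepsilon>0$ there is $C_\varepsilon$ with $\mathcal N\le\varepsilon+C_\varepsilon\D$. It follows that $\int_0^T\mathcal N(u_c,p)\,dt\le\chi_0(Q)$ for some $\chi_0\in\K_\infty$. Lemma \ref{lem:contr} gives $\max E_c\le\chi_c(\chi_0(Q))$. By \eqref{eq:loop},
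\[
\Gamma x=(-\Sc(u_c),u_c)+(d-B_c^\top p,\,-d_c).
\]
Since $|p|^2\le CE_c$ and $\|e\|_{\mathrm L^2}^2\le\Psi$, there is $\chi_1\in\K_\infty$ such that
\begin{equation}\label{eq:ports}
\max_{[0,T]}E_c+\|G\Gamma x\|_{\mathrm L^2}^2+\|\Gamma x\|_{\mathrm L^1}^2\le\chi_1(Q+\Psi).
\end{equation}

\emph{Step 2: proof of \eqref{eq:step}.} By \eqref{eq:three}, Lemma \ref{lem:plant} applies with $M^2\le2(a_0+\Psi)$. Together with \eqref{eq:ports} it yields
\[
(T-2)(a_1-\Psi)\le\int_1^{T-1}\tilde E\,dt\le C_0(a_0+\Psi)+(C_0+T)\chi_1(Q+\Psi).
\]
By the choice of $T$, we get $a_1\le\frac12a_0+\chi(Q+\Psi)$ with $\chi(s)=C(s+\chi_1(s))$. Put $\Delta=a_0-a_1+2\Psi$. Then $\Delta\ge(1-\theta)(Q+\Psi)$ by \eqref{eq:three}, and therefore
\[
a_0\le2(a_0-a_1)+2\chi(Q+\Psi)\le2\Delta+2\chi\big(\Delta/(1-\theta)\big).
\]
Let $\alpha$ be the inverse of $s\mapsto2s+2\chi(s/(1-\theta))$. We have shown that $\Delta\ge\alpha(a_0)$. After a shift in time, this is \eqref{eq:step} for strong solutions. By \eqref{eq:limsup} it carries over to generalized solutions, and so does
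\begin{equation}\label{eq:between}
\tilde E(t)\le\tilde E(r)+\int_r^t\psi(|e|)\,ds,\qquad0\le r\le t.
\end{equation}

\emph{Step 3: proof of \eqref{eq:iss}.} Fix $t$, and let $\bar\Psi$ be $\lceil T\rceil$ times the argument of $\gamma$ in \eqref{eq:iss}. Put $a_k=\tilde E(kT)$, $a_*=\alpha^{-1}(4\bar\Psi)$ and $g=\mathrm{id}-\alpha/2$. Since $\alpha$ has Lipschitz constant at most $\frac12$, both $g$ and $\mathrm{id}-\alpha$ belong to $\K_\infty$. Let $(k+1)T\le t$. If $a_k\ge a_*$, then \eqref{eq:step} gives $a_{k+1}\le g(a_k)$. Otherwise it gives $a_{k+1}\le a_*-\alpha(a_*)+2\bar\Psi\le a_*$. By induction $a_k\le\max\{g^k(a_0),a_*\}$, where $g^k$ is the $k$-th iterate. With \eqref{eq:between} we obtain
\[
\tilde E(t)\le g^{\lfloor t/T\rfloor}(\tilde E(0))+\alpha^{-1}(4\bar\Psi)+\bar\Psi.
\]
For $a>0$ the iterates $g^k(a)$ decrease strictly to zero. Linear interpolation in time of the values $g^{k-1}(a)$ at $t=kT$ gives a $\mathcal{KL}$ majorant of $g^{\lfloor t/T\rfloor}(a)$. Now \eqref{eq:iss} follows from \eqref{eq:equiv}.

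\emph{Step 4: the rates.} Under \eqref{eq:quad} we have $\chi_c(\sigma)=C\sigma^2$. In case (i),
\[
|\xi|+|\Sc(\xi)|+|p|+|\RR(p)|\le C\big(\sqrt{\D}+\D\big),\qquad|G(-\Sc(\xi),\xi)|^2\le C\D.
\]
So \eqref{eq:ports} holds with $\chi_1(s)=C(s+s^2)$, which gives the lower bound on $\alpha$. In case (ii), the first right-hand side can be replaced by $C\sqrt\D$. Then $\chi_1$ and $\alpha$ can be taken linear. Iterating \eqref{eq:step} and using \eqref{eq:between} and $\psi(r)\le Cr^2$, we obtain \eqref{eq:exp}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.4]{EJP} imply Assumption \ref{ass:plant}, by Remark \ref{rem:plant}. They also imply \eqref{eq:quad} and the global sector condition \eqref{eq:sector}, hence \eqref{eq:R} and Assumption \ref{ass:contr}. That theorem is therefore contained in case (ii), up to the values of the constants. Even in this case \eqref{eq:exp} says more than the estimate stated there, since its right-hand side stays bounded for bounded disturbances. In case (i) with $e=0$, the amplitude $\sqrt{\tilde E}$ drops by at least a fixed amount in each period $T_0$ until it falls below $1$, and then it decays exponentially.
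\end{remark}

\section{Application: Euler--Bernoulli beam}\label{sec:beam}

Let $q$ be the displacement of a beam that is actuated at $\zeta=0$ and clamped at $\zeta=1$:
\[
\rho(\zeta)\ddot q+\big(EI(\zeta)q''\big)''=0,\qquad q(1,t)=q'(1,t)=0.
\]
The coefficients $\rho$ and $EI$ are positive Lipschitz functions on $[0,1]$. We take
\[
x=\begin{pmatrix}\rho\dot q\\ q''\end{pmatrix},\qquad\HH=\begin{bmatrix}1/\rho&0\\0&EI\end{bmatrix},\qquad P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P_1=P_0=0.
\]
In this section $w_1$ and $w_2$ denote the components of $w$, that is, the velocity and the bending moment. The clamp gives $w_1(1)=w_1'(1)=0$, and then $\langle x,\A x\rangle=w_1(0)w_2'(0)-w_2(0)w_1'(0)$. Hence \eqref{eq:passive} holds for force control, for moment control and for their combination:
\begin{align*}
&\text{(F)}&&u=w_2'(0),\qquad y=w_1(0),\qquad w_2(0)=0;\\
&\text{(M)}&&u=-w_2(0),\qquad y=w_1'(0),\qquad w_2'(0)=0;\\
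&\text{(FM)}&&u=(w_2'(0),-w_2(0)),\qquad y=(w_1(0),w_1'(0)).
\end{align*}
For the uniform beam with static linear feedback, exponential stability goes back to \cite{CDKP,CKMWW}. The example in \cite{EJP} is the mirror image of (F), with constant coefficients and linear $\Sc$. In case (FM) we restrict ourselves to the power laws $\Sc_j(\xi)=|\xi_j|^{a_j}\operatorname{sign}\xi_j$ with $a_1,a_2>0$. The relevant growth conditions are
\begin{equation}\label{eq:beamcond}
\text{(F)}\ \ \liminf_{|\xi|\to\infty}\frac{\Sc(\xi)}{\xi}>0,\qquad\text{(M)}\ \ \limsup_{|\xi|\to\infty}\frac{\Sc(\xi)}{\xi}<\infty,\qquad\text{(FM)}\ \ a_1\ge1\ \text{ or }\ a_2\le1.
\end{equation}
Let $\Omega=\{\rho\in C^1([0,1]):\frac12<\rho<2\}$, with the $C^1$ topology.

\begin{thm}\label{thm:beam}
Consider one of the cases (F), (M), (FM), with a controller as in Section \ref{sec:problem} whose potential satisfies Assumption \ref{ass:contr}(\ref{it:pot}).
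\begin{enumerate}
\item If the corresponding condition in \eqref{eq:beamcond} holds, then the conclusions of Theorem \ref{thm:main} hold for all positive Lipschitz $\rho$ and $EI$.
\item If that condition fails and $\Sc$ is odd, then for $EI=1$ and every $\rho$ in a dense $G_\delta$ subset of $\Omega$, the undisturbed closed loop satisfies
\[
\sup_{\|\tilde x_0\|=1}\|\tilde x(t)\|\ge1\qquad\text{for all }t\ge0.
\]
In particular, it is not input-to-state stable.
\end{enumerate}
\end{thm}

For the second part we need undamped motions whose trace at the tip is concentrated on a small set of times. We call the tip \emph{free} if $w_2(0)=w_2'(0)=0$, and \emph{sliding} if $w_1'(0)=w_2'(0)=0$. We move a block of high eigenfrequencies into an approximate arithmetic progression and place a Fej\'er kernel on it. The use of Fej\'er kernels on progressions is borrowed from the theory of $\Lambda(p)$ sets \cite{Rudin}.

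\begin{lemma}\label{lem:fejer}
Let $EI=1$. There is a dense $G_\delta$ set of $\rho\in\Omega$ with the following property. For both tip conditions and every integer $N\ge1$, the beam has a classical solution $x^0$ with $\|x^0(t)\|=1$ for all $t$, such that $w^0=\HH x^0$ satisfies
\begin{equation}\label{eq:conc}
\max_{0\le t\le N}|w^0(0,t)|<4\sqrt N,\qquad\int_l^{l+1}|w^0(0,t)|\,dt<\frac4{\sqrt N}\quad(l=0,\dots,N-1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $N$ and the tip condition. Consider
\[
\phi''''=\lambda^2\rho\phi,\qquad\phi(1)=\phi'(1)=\phi'''(0)=0,
\]
with $\phi''(0)=0$ for the free tip and $\phi'(0)=0$ for the sliding tip. This problem is self-adjoint and positive in $\mathrm L^2(\rho\,d\zeta)$. Let $\lambda_k>0$ be its frequencies in increasing order, and let $\phi_k$ be real orthonormal eigenfunctions. The modes
\begin{equation}\label{eq:modes}
w(\zeta,t)=\left(\phi_k(\zeta)\cos\lambda_kt,\ \lambda_k^{-1}\phi_k''(\zeta)\sin\lambda_kt\right)
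\end{equation}
give classical solutions that are orthonormal in $X$ at each time. Let $\mathcal O_N$ be the set of $\rho\in\Omega$ for which \eqref{eq:conc} holds for some normalized real combination of finitely many modes with simple eigenvalues. Simple eigenvalues, and their eigenfunctions in $\mathrm H^4$, depend continuously on $\rho$. So $\mathcal O_N$ is open. By Baire's theorem it suffices to show that every $\rho\in\Omega\cap C^\infty$ lies in the closure of $\mathcal O_N$.

\emph{Step 1: the spectrum for smooth $\rho$.} Let $s(\zeta)=\int_0^\zeta\rho^{1/4}$, $\ell=s(1)$ and $\mu_k=\sqrt{\lambda_k}$. Let $\vartheta=\pi/4$ for the free tip and $\vartheta=0$ for the sliding tip. We use the classical Birkhoff asymptotics \cite[\S4]{Naimark} in the variable $s$, with the fundamental system $\rho^{-3/8}\exp(\epsilon\mu s)(1+O(1/\mu))$, $\epsilon^4=1$. For our separated boundary conditions they state that the large eigenvalues are simple and that, after a shift of the index and a choice of signs,
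\begin{align}
\mu_k&=(k\pi-\vartheta-\pi/4)/\ell+O(1/k),\label{eq:muk}\\
\phi_k&=\sqrt{2/\ell}\,\rho^{-3/8}\Big(\cos(\mu_ks+\vartheta)+\sin\vartheta\,\exp(-\mu_ks)\pm\tfrac1{\sqrt2}\exp(-\mu_k(\ell-s))\Big)+O(1/k).\label{eq:phik}
\end{align}
The remainder in \eqref{eq:phik} is uniform in $\zeta$, and its $j$-th derivative is $O(k^{j-1})$ for $j\le3$. In particular $(\phi_k(0),\phi_k''(0)/\lambda_k)\to(b_1,b_2)$, where
\[
b_1=\sqrt{2/\ell}\,\rho(0)^{-3/8}(\cos\vartheta+\sin\vartheta),\qquad b_2=\sqrt{2/\ell}\,\rho(0)^{1/8}(\sin\vartheta-\cos\vartheta).
\]
Since $\frac12<\rho<2$, we have $|b_1|,|b_2|<3$.

\emph{Step 2: creating a progression.} Let $k\to\infty$, and let $j$ range over $|j|<N$. Put $\nu_k=2\pi\mu_k/\ell$. By \eqref{eq:muk}, the numbers $\varepsilon_j=\lambda_{k+j}-\lambda_k-j\nu_k$ remain bounded. Define
\[
\hat\rho=(1+\delta)\rho,\qquad\delta=\sum_{|j|<N}\frac{4\varepsilon_j}{\lambda_{k+j}}\cos(2\mu_{k+j}s+2\vartheta).
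\]
Then $\|\delta\|_\infty=O(k^{-2})$ and $\|\delta'\|_\infty=O(k^{-1})$, so $\hat\rho\to\rho$ in $C^1$.

Write $\lambda,\phi$ for $\lambda_{k+j},\phi_{k+j}$, and $\hat\lambda,\hat\phi$ for the corresponding objects of $\hat\rho$. By the min-max principle, every eigenvalue changes by a factor $1+O(k^{-2})$. Thus $\hat\lambda^2=\lambda^2+O(k^2)$, while the gaps between the eigenvalues near $\lambda^2$ are at least $ck^3$. So $\hat\lambda^2$ is simple. Moreover
\[
\rho^{-1}\hat\phi''''-\hat\lambda^2\hat\phi=\hat\lambda^2\delta\hat\phi=O(k^2)\quad\text{in }\mathrm L^2.
\]
By the spectral theorem, $\|\hat\phi-\phi\|_{\mathrm L^2}=O(1/k)$ for a suitable sign of $\hat\phi$. The two differential equations then give $\|(\hat\phi-\phi)''''\|_{\mathrm L^2}=O(k^3)$. Interpolation yields $\|(\hat\phi-\phi)^{(r)}\|_\infty=O(k^{r-1/2})$ for $r\le3$. Hence
\begin{equation}\label{eq:tip}
\big(\hat\phi(0),\ \hat\phi''(0)/\hat\lambda\big)\to(b_1,b_2).
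\end{equation}
By symmetry, $(\lambda^2-\hat\lambda^2)\int\rho\hat\phi\phi=\hat\lambda^2\int\rho\delta\hat\phi\phi$. Together with \eqref{eq:phik} this gives
\[
\lambda-\hat\lambda=\frac\lambda2\int_0^1\rho\delta\phi^2\,d\zeta+o(1)=\frac\lambda{2\ell}\int_0^\ell\delta\,\big(1+\cos(2\mu_{k+j}s+2\vartheta)\big)\,ds+o(1)=\varepsilon_j+o(1).
\]
In the last equality we used that, by \eqref{eq:muk}, the cosines are asymptotically orthogonal on $(0,\ell)$ to each other and to the constants. We conclude that
\begin{equation}\label{eq:ap}
\hat\lambda_{k+j}=\lambda_k+j\nu_k+o(1),\qquad|j|<N.
\end{equation}

\emph{Step 3: the wave packet.} The Fej\'er kernel $F_N(t)=\sum_{|j|<N}(1-|j|/N)\exp(ijt)$ takes values in $[0,N]$ and has mean $1$. Let $A_N^2=\sum_{|j|<N}(1-|j|/N)^2\ge2N/3$. Combine the modes \eqref{eq:modes} of $\hat\rho$ with indices $k+j$ and coefficients $(1-|j|/N)/A_N$. By \eqref{eq:tip} and \eqref{eq:ap},
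\[
w^0(0,t)=A_N^{-1}F_N(\nu_kt)\,(b_1\cos\lambda_kt,\ b_2\sin\lambda_kt)+o(1)
\]
uniformly on $[0,N]$. Since $3/A_N<4/\sqrt N$ and $\nu_k\to\infty$, \eqref{eq:conc} holds for large $k$. Thus $\hat\rho\in\mathcal O_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beam}]
1. We apply Proposition \ref{prop:hautus} with the following matrices.
\[
\begin{array}{l|c|c|c}
&L_0&L_1&|G(u,y)|\\ \hline
\text{(F)}&I&(0\ \ 1)&|y|\\
\text{(M)}&(0\ \ 1)&I&|u|\\
\text{(FM)},\ a_1\ge1&(1\ \ 0)&I&|y_1|\\
\text{(FM)},\ a_2\le1&(0\ \ 1)&I&|u_2|
\end{array}
\]
Condition (a) is immediate, and (b) holds because a skew-symmetric form vanishes on a line. To check (c), let $\A x=i\omega x$ and $\Gamma x=0$. Then $w_2(0)=w_2'(0)=0$, and at least one of $w_1(0)$, $w_1'(0)$ vanishes. Suppose that the other does not, and normalize it to $1$. With $h=i\omega w_2$ we have
\[
w_1''=h/EI,\qquad h''=\omega^2\rho w_1,\qquad h(0)=h'(0)=0.
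\]
Picard iteration shows that $w_1$ and $h$ are nonnegative, so $w_1(1)\ge1$. This contradicts the clamp. Hence all Cauchy data of $w$ vanish and $x=0$. In each row of the table, \eqref{eq:beamcond} gives Assumption \ref{ass:contr}(\ref{it:growth}). So Theorem \ref{thm:main} applies.

2. Take $\rho$ as in Lemma \ref{lem:fejer} and fix $t$. For a large number $U$ let $N=\lfloor U^2/16\rfloor$. Let $x^0$ be the solution of the lemma, with the free tip in case (F) and the sliding tip otherwise. It takes values in $D(\A)$, and we denote its port variables by $(u^0,y^0)$. By \eqref{eq:conc},
\begin{equation}\label{eq:small}
|w^0(0,s)|\le U\quad(0\le s\le t),\qquad\int_0^t|w^0(0,s)|\,ds=O(1/U).
\end{equation}
For a strong solution with $e=0$ and $\tilde E(0)\le1$, put $\mathcal E=\frac12\|x-x^0\|^2+E_c(v)$. By \eqref{eq:passive},
\[
\dot{\mathcal E}\le(u-u^0)^\top(y-y^0)+p^\top B_cy=-(\Sc(y)+u^0)^\top(y-y^0)+p^\top B_cy^0.
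\]
The last term is at most $C|w^0(0,\cdot)|$, since the energy does not increase. We estimate the first term for each channel separately.

In a force channel, $u^0=0$ and $y^0=w_1^0(0,\cdot)$. The term $-\Sc(y)(y-y^0)$ is positive only if $y$ lies between $0$ and $y^0$. It is therefore at most $\Sc(U)|y^0|$.

In a moment channel, $y^0=0$ and $u^0=-w_2^0(0,\cdot)$. The term $-(\Sc(y)+u^0)y$ is positive only if $|\Sc(y)|<|u^0|\le U$. It is therefore at most $\xi|u^0|$ for every $\xi>0$ with $\Sc(\xi)\ge U$.

Since \eqref{eq:beamcond} fails, these factors are $o(U)$ along some sequence $U\to\infty$. In case (F), choose $U$ with $\Sc(U)/U\to0$. In case (M), choose $U=\Sc(\xi)$ with $\xi\to\infty$ and $\Sc(\xi)/\xi\to\infty$. In case (FM), the factors are $U^{a_1}$ and $U^{1/a_2}$ with $a_1<1<a_2$. By \eqref{eq:small}, we obtain $\mathcal E(t)\le\mathcal E(0)+o(1)$, uniformly over the strong solutions considered. The estimate passes to the generalized solution with $\tilde x_0=(x^0(0),0)$, for which $\mathcal E(0)=0$. Hence $\|x(t)-x^0(t)\|\to0$ along the sequence, while $\|\tilde x_0\|=\|x^0(t)\|=1$.
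\end{proof}

\begin{remark}
In case (M), let $\RR$ be linear and let $\Sc$ be the saturation at level $s_0$. Since $r_*=s_0$ and $\theta$ is arbitrary, for every $r<s_0$ we obtain an ISS estimate for all continuous disturbances with $|e|\le r$. In general this fails for $r=s_0$. Indeed, let $B_c=0$, and let $y^0$ be the output of any classical motion with free tip. The disturbance $d=\Sc(y^0)$, $d_c=0$, is continuous, is bounded by $s_0$, and sustains that motion, however large its energy is.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{ass:plant} and \ref{ass:contr}, a second-order port-Hamiltonian system in feedback with a nonlinear dynamic controller is uniformly input-to-state stable for the persistent disturbances of the class $\UU$. The controller need not be strictly input passive, because only the part $G\Gamma x$ of the port variables has to be controlled in $\mathrm L^2$. For the cantilever with one odd damper or two power-law dampers, the resulting growth conditions cannot be weakened within the class of Lipschitz coefficients.

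Two questions are not answered here. The first is whether merely measurable disturbances can be allowed when $r_*<\infty$. The second concerns the uniform beam with a saturated force, about which our generic counterexample says nothing. Its frequencies are close to multiples of the odd squares, so the question is related to Rudin's $\Lambda(p)$ problem for the squares \cite{Rudin}.

\end{document}
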